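# On Fixed-Rate Masked Pre-training, Latent Score Matching and Robustness to the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Summed over all mask sizes, the masked pre-training objective equals the log-marginal likelihood. Practice usually keeps a single masking rate, and it has been suggested that this only shifts the objective by a constant. This paper determines what a fixed rate optimizes in smooth latent variable models with $D$ tokens. It differs from the marginal likelihood in two ways. The latent prior is fitted by *score matching* in the Fisher metric of the decoder, whatever the rate. The decoder is fitted with bias $O(D^{-2})$ even when the prior is wrong, whereas the marginal likelihood generally leaves a bias of order $D^{-1}$. Both orders are attained, and the number of decoder parameters may grow with $D$. We also prove finite-data versions, including one with a single mask per observation.

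## 1 Introduction

Masked pre-training (MPT) hides part of each observation and trains a model to predict it (Devlin et al., 2019). Moreno-Muñoz, Recasens and Hauberg (2023) proposed a Bayesian explanation of why such models transfer well. Building on Fong and Holmes (2020), they showed that the masked scores of a latent variable model, added over all mask sizes, give its log-marginal likelihood (LML).

That identity does not cover a fixed rate, such as the 15% of BERT. For this case they argued, with experimental support, that the missing terms form a bias that is constant in the parameters, so that the LML is still maximized. The explanation therefore rests on a question: *what does masked pre-training maximize when the rate is fixed?*

**In this paper**, we answer it for smooth latent variable models with nonlinear decoders. The bias is not constant. It contains the whole Occam factor of the LML, and removing that factor has two effects.

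| | Marginal likelihood | Any fixed masking rate |
|---|---|---|
| Criterion for the latent prior | log score | Hyvärinen score in the Fisher metric |
| Decoder bias under a wrong prior | generally of order $D^{-1}$ | $O(D^{-2})$ |

The second row gives a mechanism for transfer. Suppose that domains share a decoder and differ in the distribution of the latent variable. The marginal likelihood bends the decoder to make the training domain agree with the prior. A fixed masking rate cancels this distortion to first order.

**Our proof** writes the masked score as the difference between the evidences of $m+1$ and $m$ random tokens. We expand both to arbitrary order, keeping the dependence on $m$ exact and controlling the dependence on every decoder parameter. The Occam factor cancels in the difference. The next term involving the prior is a Hyvärinen score. The argument draws on classical expansions for Bayesian prediction and panel data, credited in Sec. 4.

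## 2 Masked pre-training in latent variable models

An observation $x=(x_1,\dots,x_D)$ consists of discrete or continuous tokens. The model has a latent variable $z\in\mathcal Z$, a prior density $e^{\psi}$, and a decoder under which the tokens are conditionally independent. For a set $R$ of visible positions,
$$p(x_R)=\int_{\mathcal Z}\exp\Big(\psi(z)+\sum_{i\in R}\ell_i(z)\Big)dz,\qquad \ell_i(z)=\log p_i(x_i\mid z,\theta_i).$$
The space $\mathcal Z$ is a closed ball or a flat torus of fixed dimension $K$.

Each $\theta_i$ lies in a compact convex set $U\subset\mathbb R^d$. The decoder $\theta=(\theta_1,\dots,\theta_D)$ ranges over a closed set $\Theta\subset U^D$, with norm $\|\theta\|^2=D^{-1}\sum_i|\theta_i|^2$. This covers both shared weights and token-specific loadings.

With $m$ visible tokens, that is, with masking rate $1-m/D$, MPT maximizes the score
$$\mathcal S(x;m)=\mathbb E_R\Big[\frac1{D-m}\sum_{i\notin R}\log p(x_i\mid x_R)\Big],$$
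where $R$ is uniform among sets of size $m$. Adding a uniform masked position to $R$ gives a uniform set of size $m+1$. Hence
$$\mathcal S(x;m)=\mathbb E_{|R|=m+1}\log p(x_R)-\mathbb E_{|R|=m}\log p(x_R).\tag{1}$$
Summing over $m=0,\dots,D-1$ recovers the identity of Moreno-Muñoz et al. (2023). We study a single summand.

## 3 Theory and analysis of a fixed rate

**Regular observations.** Let the tokens be independent, with arbitrary laws. Point masses are allowed, so this includes one fixed observation that need not come from the model. Put $f=D^{-1}\sum_i\mathbb E\ell_i$. We use two conditions.

* **(R1)** For all $r,q$, we have $D^{-1}\sum_i\mathbb E\|\ell_i\|_{C^r}^q\le C_{r,q}$ and $\|\psi\|_{C^r}\le C_r$.
* **(R2)** The function $f$ has a maximizer $\hat z$ at distance at least $c$ from any boundary, and $f(\hat z)-f(z)\ge c|z-\hat z|^2$ on $\mathcal Z$.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\mathcal Z$, $U$ and finitely many constants in the assumptions. They never depend on $m$ or $D$.

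Evaluating at $\hat z$, define $H=-\nabla^2f$ and
$$J=\frac1D\sum_i\mathbb E[\nabla\ell_i\nabla\ell_i^\top],\qquad \bar J=\frac1D\sum_i\mathbb E[\nabla\ell_i]\,\mathbb E[\nabla\ell_i]^\top,\qquad N_{abc}=\frac1D\sum_i\mathbb E[\partial_{ab}\ell_i\,\partial_c\ell_i].$$
Let $A=H^{-1}$ and $W=AJA$. Subscripts on $f$ and $\psi$ denote derivatives, and repeated indices are summed. Set
$$\mathcal H(\psi)=\tfrac12A^{ab}\psi_a\psi_b+\tfrac12(A+W)^{ab}\psi_{ab}+\psi_eA^{ea}\Big[N_{abc}A^{bc}+\tfrac12f_{abc}(A+W)^{bc}\Big].\tag{2}$$

> **Proposition 1 (the masked score).** Under (R1) and (R2), for every $1\le m<D$,
> $$\mathbb E\,\mathcal S(x;m)=f(\hat z)-\frac K2\log\Big(1+\frac1m\Big)-\frac{\operatorname{tr}(A\bar J)}{2(D-1)}+\frac{a_m-\mathcal H(\psi)}{m^2}+O(m^{-3}),\tag{3}$$
> where $a_m=O(1)$ does not depend on the prior. In comparison,
> $$\mathbb E\log p(x)=Df(\hat z)-\frac K2\log\frac D{2\pi}+\psi(\hat z)-\frac12\log\det H+\frac12\operatorname{tr}A(J-\bar J)+O(D^{-1}).\tag{4}$$
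> *Proof: see Appendix A.*

**The bias is not constant.** For a fixed observation, $\bar J=J$. At a fixed rate, (3) and (4) then give
$$\log p(x)-D\,\mathcal S(x;m)=\psi(\hat z)-\tfrac12\log\det H+\tfrac12\operatorname{tr}(AJ)+\text{const}(K,m,D)+O(D^{-1}).$$
The first two terms are the parameter-dependent part of the log Occam factor. They vary with both the prior and the decoder.

**Data from an unknown domain.** Now draw $z$ from a distribution $Q$ supported in a compact set $\mathcal Z_0$, and draw the tokens from a decoder $\theta^*\in\Theta$. The learner chooses $\theta\in\Theta$ and a log-prior $\psi$ in a class $\Psi$. *We assume no relation between $Q$ and $\Psi$*, and $Q$ need not have a density.

* **(A1)** The class $\Psi$ is bounded in every $C^r$. For every $r$, all moments of $\|\log p_i(x_i\mid\cdot,\cdot)\|_{C^r(\mathcal Z\times U)}$ are bounded, uniformly in $i$ and in the latent value and parameter generating $x_i$.
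* **(A2)** Conditionally on any $z\in\mathcal Z_0$, (R2) holds for every $\theta\in\Theta$.
* **(A3)** The decoder is identifiable when the latent variable is free:
$$\Delta(\theta):=\mathbb E_{z\sim Q}\min_{z'}\frac1D\sum_i\mathrm{KL}\big(p_i(\cdot\mid z,\theta_i^*)\,\|\,p_i(\cdot\mid z',\theta_i)\big)\ge c\|\theta-\theta^*\|^2 .$$

If (A2) holds at $\theta^*$, it holds in a ball whose radius does not depend on $D$ (Appendix A, Step 1).

Let $G(z)=D^{-1}\sum_i\mathbb E[\nabla\ell_i\nabla\ell_i^\top\mid z]$ be the Fisher metric of the true decoder. The score of Hyvärinen (2005), weighted by this metric, is
$$\mathcal H_G(\psi;z)=\tfrac12\nabla\psi^\top G^{-1}\nabla\psi+\operatorname{div}(G^{-1}\nabla\psi).$$
Suppose $Q$ has a smooth density $q$ with finite Fisher information, vanishing on any boundary. Integration by parts then gives the score matching divergence
$$\mathbb E_Q\mathcal H_G(\psi;z)=\tfrac12\,\mathbb E_Q\,|\nabla\psi-\nabla\log q|^2_{G^{-1}}+\text{const}.$$

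Finally, call $v=(v_1,\dots,v_D)$ *admissible* if $|v_i|\le1$ and $\theta^*+sv\in\Theta$ for $|s|\le c$. The shift of the latent variable that best compensates for $v$ is
$$u_v(z)=-G(z)^{-1}\frac1D\sum_i\mathbb E\big[\nabla\ell_i\;v_i^\top\nabla_{\theta_i}\ell_i\;\big|\;z\big],$$
evaluated at $\theta^*$. The following is our main result.

> **Proposition 2 (what the two objectives learn).** Assume (A1)–(A3).
>
> **(i)** For $1\le m<D$, every maximizer $(\hat\theta,\hat\psi)$ of $\mathbb E\,\mathcal S(x;m)$ over $\Theta\times\Psi$ satisfies
> $$\|\hat\theta-\theta^*\|\le\frac C{m^2},\qquad \mathbb E_Q\mathcal H_G(\hat\psi;z)\le\inf_{\psi\in\Psi}\mathbb E_Q\mathcal H_G(\psi;z)+\frac Cm .$$
>
> **(ii)** Every maximizer $(\tilde\theta,\tilde\psi)$ of $\mathbb E\log p(x)$ satisfies, for every admissible $v$,
> $$\frac{c\,b_v^2}{D}-\frac C{D^2}\le\|\tilde\theta-\theta^*\|\le\frac CD,\qquad \mathbb E_Q\tilde\psi(z)\ge\sup_{\psi\in\Psi}\mathbb E_Q\psi(z)-\frac CD,$$
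> where $b_v=\mathbb E_Q[\operatorname{div}u_v+u_v^\top\nabla\tilde\psi]$.
>
> *Proof: see Appendix B.*

The limiting criterion in (i) does not involve the masking rate. Masking 15% and masking 85% of the tokens fit the prior by the same rule. In (ii), a fixed prior makes $b_v$ vanish for every $Q$ only if $\operatorname{div}(e^\psi u_v)=0$ throughout $\mathcal Z_0$.

### 3.1 Consequences in tractable models

**Both orders are attained.** Let $x_i=z+\theta a_i+\epsilon_i$, with standard normal noise and prior. Half of the known $a_i$ equal one and the others equal zero. Suppose that $\theta^*=0$ and that the true latent variable has mean $\mu$ and finite variance.

With $n_R=\sum_{i\in R}a_i$, the expected log-density of $x_R$ is
$$\text{const}+\frac{\mu\theta\,n_R}{m+1}-\frac{\theta^2}2\Big(n_R-\frac{n_R^2}{m+1}\Big).$$
We have $\mathbb En_R=m/2$ and $\mathbb En_R^2=m/2+m(m-1)(D-2)/(4(D-1))$. By (1), the exact maximizers are
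$$\hat\theta=\frac{2\mu(D-1)}{D(m+1)(m+2)-2},\qquad\tilde\theta=\frac{2\mu}{D+2}.$$
With $D=512$ and 76 masked tokens, the marginal likelihood has about 370 times the bias of MPT.

**A fixed rate can fail to maximize the LML.** Let $z$ lie on the circle and let $x_i\sim\mathcal N(\cos(z-2\pi i/D),1)$ be a known decoder. Then $G=1/2$ for $D\ge3$. Take von Mises priors $\psi=\kappa\cos z+\text{const}$ with $\kappa\in[0,2]$, and let $Q$ be uniform on $\{\pm\pi/3\}$.

By Proposition 2, MPT converges to $\kappa=\mathbb E\cos z/\mathbb E\sin^2z=2/3$. The LML maximizer converges to the solution of $I_1(\kappa)/I_0(\kappa)=1/2$, where $I_0,I_1$ are modified Bessel functions. This is about $1.16$. By (4), the LML lost per observation converges to a positive constant, at every fixed rate.

**Bernoulli factor models.** Consider binary tokens with logits $w_i^\top z+b_i$ and $\theta_i=(w_i,b_i)$. Suppose that $D^{-1}\sum_iw_i^*w_i^{*\top}\succeq cI$ and that $Q$ has nonsingular covariance and interior support. Let $\Theta$ be a small ball around $\theta^*$, restricted by $\sum_iw_i^*v_i^\top=0$, where $v=\theta-\theta^*$. This restriction removes affine changes of latent coordinates.

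Conditions (A1) and (A2) follow from bounded logits and strong concavity. For (A3), the logit difference is $w_i^{*\top}(z'-z)+v_i^\top(z',1)$. Its two terms are orthogonal on average over $i$, so its mean square is at least
$$c|z'-z|^2+\frac1D\sum_i\big(v_i^\top(z',1)\big)^2\ \ge\ \frac{c'}D\sum_i\big(v_i^\top(z,1)\big)^2 .$$
The KL divergence is comparable to this mean square, and averaging over $Q$ gives (A3). Proposition 2 thus applies with a number of free parameters proportional to $D$.

**Why probabilistic PCA hides the difference.** A linear Gaussian decoder has a constant metric $G$. For a Gaussian prior with free mean and covariance, score matching and maximum likelihood then give the same estimate (Hyvärinen, 2005). Probabilistic PCA, the main test case of Moreno-Muñoz et al. (2023), is of this kind.

The coincidence is exceptional. When the location of a prior is learned, the two limiting criteria have estimating functions $\nabla\mathcal H_G$ and $\nabla\psi$. The first attains the Cramér–Rao bound only if it is a linear transform of the second.

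> **Proposition 3 (only Gaussian priors agree).** Let $G$ be constant. Let $e^\psi$ be a smooth positive density on $\mathbb R^K$ with all moments, and suppose the derivatives of $\psi$ grow at most polynomially. Then $\nabla\mathcal H_G(\psi;\cdot)=B\nabla\psi$ for a constant matrix $B$ if and only if $e^\psi$ is Gaussian.
>
> *Proof: see Appendix C.*

### 3.2 The theory applied to schedules and finite datasets

**Random masking rates.** Let $m$ be drawn with probabilities $w_m$, and put $\lambda_k=\sum_mw_m(1+m)^{-k}$. The score matching limit holds for each observation separately.

> **Proposition 4 (the prior on a finite dataset).** Assume (A1) and (A2), and fix the decoder at $\theta^*$. Let $x$ be generated from $z\in\mathcal Z_0$. As $D\to\infty$, uniformly in $\psi\in\Psi$,
> $$\frac1{\lambda_2}\sum_mw_m\,\mathcal S(x;m)=c_1(x)-\mathcal H_G(\psi;z)+O_P\Big(D^{-1/2}+\frac{\lambda_3}{\lambda_2}\Big),$$
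> $$\log p(x)=c_2(x)+\psi(z)+O_P(D^{-1/2}),$$
> where $c_1$ and $c_2$ do not depend on $\psi$.
>
> *Proof: see Appendix D.1.*

Whenever $\lambda_3/\lambda_2\to0$, MPT on a fixed number of observations therefore performs score matching on their unobserved latent values. This includes every fixed rate, independent masking of tokens, and schedules $w_m\propto m^\gamma$ with $\gamma\ge1$.

**Sampling error of the decoder.** The smaller bias survives the noise from both the data and the masks.

> **Proposition 5 (the decoder on a finite dataset).** Assume (A1)–(A3). Fix any prior in $\Psi$, keep $m/D$ in a compact subset of $(0,1)$, and let $n,D\to\infty$, where $n$ is the number of independent observations.
>
> **(i)** Suppose the norms in (A1) are uniformly bounded, and $\Theta$ is convex with diameter below a sufficiently small constant. Give each observation one independent mask. If $n/(D^2\log D)\to\infty$, every maximizer of the empirical masked objective satisfies
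> $$\|\hat\theta_n-\theta^*\|=O_P(n^{-1/2}+D^{-2}).$$
>
> **(ii)** Suppose instead that all tokens share one parameter $\theta\in U$, with $\theta^*$ interior. Let $\hat\theta_n$ maximize the sample average of $\mathcal S(x;m)$. If $n=o(D^3)$, then
> $$\sqrt{nD}\;\mathcal I^{1/2}(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,I),\qquad \mathcal I=\mathbb E_Q[G_{\theta\theta}-G_{\theta z}G^{-1}G_{z\theta}],$$
> where $G_{\theta\theta}$ and $G_{\theta z}$ are the other blocks of the per-token Fisher information.
>
> *Proof: see Appendices D.2 and D.3.*

The matrix $\mathcal I$ is the efficient information when the latent variables are nuisance parameters. With masks averaged out, the reduction in bias therefore costs no first-order variance.

**Combining the two objectives.** Draw the mask size uniformly with probability $\alpha$, and use a fixed rate otherwise. Take $D^{-1}\ll\alpha\ll1$. By Proposition 4, the term $\alpha\psi(z)/D$ dominates the dependence on the prior, which is then fitted by the log score. By (B.1) and (B.2) below, the decoder bias is $O(\alpha/D)=o(D^{-1})$. A small share of uniform masks thus restores likelihood fitting of the prior and keeps a smaller order of decoder bias.

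## 4 Related work

The identity for uniform mask sizes also underlies order-agnostic autoregressive models (Uria et al., 2014). For fixed sizes, Li et al. (2024) bound the statistical efficiency of masked objectives through mixing properties of the model. Cai and Shi (2026) show that masked prediction can be nearly blind to the weights of separated modes. Score matching has the same weakness (Wenliang and Kanagawa, 2020; Koehler et al., 2023), and Propositions 2 and 4 show that the two criteria coincide in the limit for smooth latent variable models. Wortsman Zurich et al. (2026) and Medina Moreira et al. (2026) give sharp high-dimensional analyses of masked learning in spiked models. The metric $G$ is the pull-back geometry of Arvanitidis et al. (2022).

The closest calculations concern Bayesian prediction from identically distributed data. The trace in (3) parallels the cross-validation penalty of Stone (1977). Hartigan (1998) and Komaki (2006) found the $m^{-2}$ dependence of predictive risk on the prior, and Watanabe (2015) found it for leave-one-out cross-validation. After exchanging observations and tokens, these give the prior term in special cases. Proposition 1 allows all mask sizes and different laws for all tokens. Its proof also controls a growing number of decoder parameters, which Proposition 2 requires.

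Estimating a decoder with one unknown latent value per observation is the incidental parameter problem of Neyman and Scott (1948). Arellano and Bonhomme (2009) characterized the first-order bias of integrated likelihoods for a fixed-dimensional parameter, and $b_v$ is the corresponding quantity here. Jackknife corrections remove such biases by differencing across sample sizes, and can reach higher orders (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Our finding is that unmodified MPT already makes a correction of this kind, for every smooth prior. It also remains a proper scoring rule, so the true model maximizes it at every $D$ when the prior is right.

## 5 Discussion and outlook

Fixed-rate MPT and the marginal likelihood share their leading term, the fit of the decoder at the best latent value. They separate at the next order. The marginal likelihood includes the Occam factor, while MPT cancels it and sees the prior only through its derivatives.

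**Limitations.** The latent dimension is fixed, the tokens are conditionally independent, and the posterior concentrates at one nondegenerate point. Predictions come from the model's posterior, so the results do not directly cover an unconstrained transformer. Propositions 2, 4 and 5 require a correctly specified decoder family. We report no experiments.

**Relevance for pre-trained models.** In this setting, a fixed rate makes the decoder less sensitive to the latent distribution of the training domain. For any new latent distribution, replacing $\theta^*$ by $\hat\theta$ changes the law of a whole observation by at most $CD\|\hat\theta-\theta^*\|^2=O(D^{-3})$ in KL divergence. Whether a similar cancellation occurs when the latent dimension grows with $D$ is open.

**Relevance for Bayesian models.** A fixed-rate score should not be reported as a model's evidence, because it omits the Occam factor. When the prior is a convenience and the decoder is the object of interest, the same omission is an advantage.

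---

# Appendix

## A Proof of Proposition 1

We may assume that $m$ is large, since bounded values are absorbed in the constants. Write
$$F_m=\mathbb E\log p(x_R),\qquad g=\frac1m\sum_{i\in R}(\ell_i-f),\qquad |R|=m,$$
where expectations are over both tokens and masks. Then $p(x_R)=\int e^{m(f+g)+\psi}$, and $\mathbb E\,\mathcal S(x;m)=F_{m+1}-F_m$.

**Step 1: stability of the maximum.** By (R1) and (R2), $f$ is uniformly strongly concave on a fixed neighborhood of $\hat z$. Outside it, $f$ is below its maximum by a fixed amount. Every $h$ sufficiently close to $f$ in $C^2$ therefore satisfies (R2), with a smaller constant.

For any smooth $h$ with maximizer $z_h$,
$$c|z_h-\hat z|^2\le f(\hat z)-f(z_h)\le(f-h)(\hat z)-(f-h)(z_h).$$
Hence
$$|z_h-\hat z|\le C\|h-f\|_{C^1}.\tag{A.1}$$

**Step 2: exact moments.** Let $\alpha_1,\dots,\alpha_j$ be evaluations of derivatives at a point. Put $\xi_i=\ell_i-f$, so that $\sum_i\mathbb E\xi_i=0$. For $B\subset\{1,\dots,j\}$, let $\mu_B(i)=\mathbb E\prod_{a\in B}\alpha_a(\xi_i)$.

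Expand the product and group equal indices. With $(m)_p$ denoting the falling factorial,
$$\mathbb E\prod_{a=1}^j\alpha_a(g)=m^{-j}\sum_{P}\frac{(m)_{|P|}}{(D)_{|P|}}\sum_{(i_B)\text{ distinct}}\ \prod_{B\in P}\mu_B(i_B),$$
where $P$ ranges over partitions of $\{1,\dots,j\}$.

By inclusion–exclusion, the inner sum is an integer combination of unrestricted sums, one for each coarsening of $P$. A coarsening with $q$ blocks contributes $D^q$ times a product of $q$ *token averages*, each of the form $D^{-1}\sum_i\prod_B\mu_B(i)$. These are bounded by (R1) and Hölder's inequality. If the coarsening has a block $\{a\}$ with one element, its average is zero.

The moment is thus a finite combination of products of token averages, with weights
$$\omega(m)=\frac{D^q}{(D)_p}\,\frac{(m)_p}{m^j},\qquad q\le p\le j,\quad q\le j/2 .$$
The token averages do not depend on $m$. The weight is a Laurent polynomial in $m$ of degree $p-j$, with coefficients $O(D^{q-p})$. Since $D^{q-p}\le m^{q-p}$, for every fixed $k\ge0$,
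$$m^{1-k}\omega(m)=O\big(m^{1-k-\lceil j/2\rceil}\big),$$
$$(m+1)^{1-k}\omega(m+1)-m^{1-k}\omega(m)=O\big(m^{-k-\lceil j/2\rceil}\big).\tag{A.2}$$

For even $j$, every derivative of $g$ has $j$-th moment $O(m^{-j/2})$, uniformly in the point. Integrating over $\mathcal Z$ and applying the Sobolev embedding gives, for all $r$ and $j$,
$$\mathbb E\|g\|_{C^r}^j=O(m^{-j/2}).\tag{A.3}$$

First moments of $g$ vanish. Second moments are
$$\mathbb E\,\alpha_1(g)\alpha_2(g)=\frac1m\Big[\frac1D\sum_i\mu_{\{1,2\}}(i)-\frac{m-1}{D-1}\cdot\frac1D\sum_i\mu_{\{1\}}(i)\mu_{\{2\}}(i)\Big].\tag{A.4}$$

**Step 3: expansion to any order.** Fix $L\ge3$. We use Laplace's expansion in the following form (see Tierney and Kadane, 1986). There are $r$ and $\varepsilon>0$ such that, uniformly for $\|h-f\|_{C^r}\le\varepsilon$,
$$\log\int e^{mh+\psi}=-\frac K2\log\frac m{2\pi}+\sum_{k=0}^Lm^{1-k}\Phi_k(h)+O(m^{-L}).$$
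Writing $A_h=(-\nabla^2h)^{-1}$ and evaluating everything at $z_h$,
$$\Phi_0=h,\qquad\Phi_1=\psi+\tfrac12\log\det A_h,$$
$$\Phi_2=\tfrac12A_h^{ab}(\psi_{ab}+\psi_a\psi_b)+\tfrac12\psi_eA_h^{ea}h_{abc}A_h^{bc}+(\text{terms without }\psi).\tag{A.5}$$
For $k\ge2$, $\Phi_k$ is a universal polynomial in $A_h$ and the derivatives of $h$ and $\psi$. Uniformity follows from Step 1. The region $|z-z_h|>m^{-2/5}$ contributes less than any power of $m^{-1}$ in relative terms. On its complement, one integrates a Taylor expansion with uniformly bounded coefficients against a Gaussian.

Along $h=f+sg$, the maximizer moves with velocity $A_h\nabla g(z_h)$. For $j\ge1$, the $j$-th derivative of $\Phi_k(f+sg)$ is therefore a polynomial in $A_h$ and the derivatives of $h,\psi,g$ at $z_h$, homogeneous of degree $j$ in $g$. After increasing $r$, Taylor's theorem gives
$$\Phi_k(f+g)=\sum_{j=0}^{2L+1}T_{kj}(g)+O(\|g\|_{C^r}^{2L+2}),$$
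where $T_{kj}$ is homogeneous of degree $j$ in the derivatives of $g$ at $\hat z$.

By (A.3), the event $\|g\|_{C^r}>\varepsilon$ has probability smaller than any power of $m^{-1}$. Both $\log p(x_R)$ and its polynomial expansion have second moment $O(m^2)$. By Cauchy–Schwarz this event is negligible, and so
$$F_m=-\frac K2\log\frac m{2\pi}+\sum_{k=0}^L\sum_{j=0}^{2L+1}m^{1-k}\,\mathbb ET_{kj}(g)+O(m^{-L}).\tag{A.6}$$

**Step 4: the leading terms.** Terms with $j=1$ vanish. The remaining pairs with $k+\lceil j/2\rceil\le1$ are $(0,0)$, $(1,0)$ and $(0,2)$. Since $T_{02}=\frac12\nabla g^\top A\nabla g$, (A.4) shows that they add up to
$$mf(\hat z)+\psi(\hat z)-\frac12\log\det H+\frac12\operatorname{tr}(AJ)-\frac{m-1}{2(D-1)}\operatorname{tr}(A\bar J).\tag{A.7}$$
All other terms are $O(m^{-1})$. Taking $m=D$ proves (4).

The increments of (A.7) and of the logarithm in (A.6) give the first three terms of (3). By (A.2), all other increments are $O(m^{-2})$.

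**Step 5: the prior term.** Terms with $k=0$ do not involve $\psi$. Terms with $k+\lceil j/2\rceil\ge3$ have increments $O(m^{-3})$. Only $(2,0)$ and $(1,2)$ remain.

The increment of the $(2,0)$ term is $-\Phi_2(f)/m^2+O(m^{-3})$.

For the $(1,2)$ term, solving $\nabla(f+g)=0$ to second order gives $z_{f+g}=\hat z+\delta_1+\delta_2+\cdots$, with
$$\delta_1=A\nabla g,\qquad\delta_2^e=A^{ea}\big(g_{ab}\delta_1^b+\tfrac12f_{abc}\delta_1^b\delta_1^c\big).$$
The part of $T_{12}$ involving $\psi$ is $\psi_e\delta_2^e+\frac12\psi_{ab}\delta_1^a\delta_1^b$. By (A.4), the increments of $\mathbb E[g_ag_b]$ and $\mathbb E[g_{ab}g_c]$ are $-J_{ab}/m^2$ and $-N_{abc}/m^2$, up to $O(m^{-3})$. This part therefore has increment
$$-\frac1{m^2}\Big\{\tfrac12W^{ab}\psi_{ab}+\psi_eA^{ea}\big[N_{abc}A^{bc}+\tfrac12f_{abc}W^{bc}\big]\Big\}+O(m^{-3}).$$
Adding the contribution of (A.5) gives $-\mathcal H(\psi)/m^2$. The remaining increments without $\psi$ define $a_m/m^2$. ∎

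*Remark.* The proposition also holds on $\mathbb R^K$ if the $\ell_i$ are concave and uniformly bounded above, and (R1)–(R2) hold on a ball. When $\|g\|_{C^r}\le\varepsilon$, concavity makes the integral outside the ball exponentially small in relative terms. Otherwise, the upper bound on $\ell_i$ preserves the second-moment bound in Step 3. This covers linear Gaussian decoders.

## B Proof of Proposition 2

Put $r=\|\theta-\theta^*\|$. We apply Appendix A conditionally on the true $z$ and then average over $Q$.

**Dependence on the decoder.** By (A1), $f$ and each of its latent derivatives are uniformly Lipschitz in $\theta$. Indeed, their change is at most $CD^{-1}\sum_i|\theta_i-\theta_i'|\le C\|\theta-\theta'\|$. By (A.1), $\hat z$ is Lipschitz in $\theta$, and so is $A$. The same averaging argument applies to every token average.

Each term of (A.6) outside (A.7) is a combination of the weights $m^{1-k}\omega(m)$. Its coefficients are polynomials in these bounded Lipschitz quantities and in the derivatives of $\psi$ at $\hat z$. Taking $L=4$ and using (A.2),
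$$\mathbb E[\mathcal S(x;m)\mid z]=f(\hat z)-\frac K2\log\Big(1+\frac1m\Big)-\frac{\operatorname{tr}(A\bar J)}{2(D-1)}+\frac{\Lambda_m(\theta,\psi,z)}{m^2}+O(m^{-4}),$$
where $\Lambda_m$ is $C$-Lipschitz in $\theta$.

The trace is nonnegative for every $\theta$. It vanishes at $\theta^*$, because there $\hat z=z$ and each $\nabla\ell_i$ has mean zero. Also, $\mathbb E_Qf(\hat z)$ decreases by exactly $\Delta(\theta)$ when $\theta^*$ is replaced by $\theta$. With $M(\theta,\psi)=\mathbb E\,\mathcal S(x;m)$, condition (A3) gives
$$M(\theta,\psi)-M(\theta^*,\psi)\le-cr^2+Crm^{-2}+Cm^{-4}.\tag{B.1}$$
The left side is nonnegative at $(\hat\theta,\hat\psi)$. Hence $\|\hat\theta-\theta^*\|\le Cm^{-2}$.

**Identification of the Hyvärinen score.** At $\theta^*$ we have $H=J=G$, so $A=W=G^{-1}$. Condition (A1) permits differentiating the identity $D^{-1}\sum_i\mathbb E[\partial_{ab}\ell_i\mid z]=-G_{ab}(z)$ under the integral. This gives
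$$f_{abc}+N_{abc}=-\partial_cG_{ab}.$$
The coefficient of $\psi_e$ in (2) becomes $-A^{ea}(\partial_cG_{ab})A^{bc}=\partial_c(G^{-1})^{ec}$. Therefore $\mathcal H(\psi)=\mathcal H_G(\psi;z)$.

The right side of (B.1) is always at most $C'm^{-4}$. For any $\psi\in\Psi$,
$$M(\theta^*,\hat\psi)\ge M(\hat\theta,\hat\psi)-C'm^{-4}\ge M(\theta^*,\psi)-C'm^{-4}.$$
Substituting (3) and multiplying by $m^2$ completes (i).

**The marginal likelihood.** Let $\tilde M=D^{-1}\mathbb E\log p(x)$. The same reasoning at $m=D$ gives
$$\tilde M(\theta,\psi)-\tilde M(\theta^*,\psi)=-\Delta(\theta)+\frac{\Omega(\theta)-\Omega(\theta^*)}D+O(rD^{-2}+D^{-4}),$$
where $\Omega=\mathbb E_Q[\psi(\hat z)-\frac12\log\det H+\frac12\operatorname{tr}A(J-\bar J)]$ is Lipschitz. In particular,
$$\tilde M(\theta,\psi)-\tilde M(\theta^*,\psi)\le-cr^2+CrD^{-1}+CD^{-4}.\tag{B.2}$$
This proves $\|\tilde\theta-\theta^*\|\le C/D$. The right side is at most $C'D^{-2}$, so comparing priors as above and using (4) proves the assertion about $\tilde\psi$.

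For the lower bound, take $\psi=\tilde\psi$ and differentiate $\Omega(\theta^*+sv)$ at $s=0$. Write $\langle\cdot\rangle$ for the token average of the expectation given $z$. Implicit differentiation gives $d\hat z/ds=u=u_v$, which solves
$$\langle\partial_s\partial_a\ell+u^c\partial_{ac}\ell\rangle=0.\tag{B.3}$$
Let $\dot\ell=\partial_s\ell+u^c\partial_c\ell$, with $u$ held fixed when taking latent derivatives. Then
$$\dot H_{ab}=-\langle\partial_{ab}\dot\ell\rangle,\qquad \dot J_{ab}=\langle\partial_a\dot\ell\,\partial_b\ell+\partial_a\ell\,\partial_b\dot\ell\rangle,$$
and $\bar J=O(s^2)$. Since $H=J$ at $s=0$, the determinant and trace terms have combined derivative
$$-\operatorname{tr}(A\dot H)+\tfrac12\operatorname{tr}(A\dot J)=A^{ab}\langle\partial_{ab}\dot\ell+\partial_a\dot\ell\,\partial_b\ell\rangle .$$
Differentiating (B.3) in the true latent value shows that the last bracket equals $G_{ac}\partial_bu^c$. The display thus equals $\operatorname{div}u$, and the derivative of $\Omega$ is $b_v$.

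Along this line, $\Delta\le Cs^2$ and $\Omega$ has bounded second derivative. Choose $s=\eta b_v/D$ with a small constant $\eta$. This increases $\tilde M$ over its value at $\theta^*$ by at least $cb_v^2D^{-2}-CD^{-3}$. The maximizer gains at least as much, and (B.2) bounds its gain by $C\|\tilde\theta-\theta^*\|D^{-1}+CD^{-4}$. The lower bound follows. ∎

## C Proof of Proposition 3

After a linear change of coordinates, $G=I$. Let $\mathcal L=\sum_a\partial_{aa}+\nabla\psi\cdot\nabla$. Then $\partial_a\mathcal H_G=\mathcal L\psi_a$. Under the density $e^\psi$, the growth conditions justify $\mathbb E[\varphi\,\mathcal L\psi_a]=-\mathbb E[\nabla\varphi\cdot\nabla\psi_a]$ for the functions $\varphi$ used below.

Put $\Gamma=\mathbb E[\nabla\psi\nabla\psi^\top]=-\mathbb E\nabla^2\psi$, and suppose $\mathcal L\nabla\psi=B\nabla\psi$. Taking $\varphi=z_b$ and using $\mathbb E[z_b\psi_c]=-\delta_{bc}$ gives $B=-\Gamma$. Taking $\varphi=\psi_a$ and summing over $a$ gives
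$$\mathbb E\|\nabla^2\psi\|_F^2=\operatorname{tr}\Gamma^2=\|\mathbb E\nabla^2\psi\|_F^2 .$$
So $\nabla^2\psi$ is constant and the prior is Gaussian. Conversely, a constant Hessian gives $\nabla\mathcal H_G=(\nabla^2\psi)\nabla\psi$. ∎

## D Proofs for finite datasets

Write $f_x=D^{-1}\sum_i\ell_i$ for the realized average, and $f$ for its mean given the true $z$.

### D.1 Proof of Proposition 4

By (A.3) with $m=D$, we have $\|f_x-f\|_{C^r}=O_P(D^{-1/2})$. With probability tending to one, the fixed observation $x$ therefore satisfies (R2) and the finitely many bounds needed from (R1). By (A.1), its maximizer is within $O_P(D^{-1/2})$ of $z$.

By Chebyshev's inequality and the derivative bounds, the realized values of $H$, $J$, $N$ and the third derivatives are within $O_P(D^{-1/2})$ of their means at $z$. Appendix B then gives $\mathcal H(\psi)=\mathcal H_G(\psi;z)+O_P(D^{-1/2})$, uniformly in $\psi$.

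Apply Proposition 1 to the point mass at $x$. Up to terms without $\psi$, the score is $-\mathcal H(\psi)(1+m)^{-2}+O((1+m)^{-3})$. This also holds for $m=0$, where the score is bounded. Summing against $w_m$ proves the first assertion, and (4) proves the second. ∎

### D.2 Proof of Proposition 5(i)

For one observation and its mask, let $Y(\theta)=(D-m)^{-1}\sum_{i\notin R}\log p(x_i\mid x_R)$. Call the pair *good* if $m^{-1}\sum_{j\in R}\ell_j$ at $\theta^*$ is within a small constant of $f$ in $C^2$. By (A.3), this fails with probability smaller than any power of $D^{-1}$.

Changing $\theta$ moves that average by at most $C(D/m)\|\theta-\theta^*\|$ in $C^2$. On good pairs it therefore satisfies (R2) for every $\theta\in\Theta$. Let $z_R$ be its maximizer, and let $\nu_T$ be the posterior given $x_T$. Comparison with Gaussian densities gives
$$\int|z-z_R|^q\,d\nu_R\le C_qD^{-q/2},\qquad\Big|\frac{d\nu_{R\cup i}}{d\nu_R}-1\Big|\le C\big(|z-z_R|+D^{-1/2}\big).\tag{D.1}$$
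The second bound uses that $e^{\ell_i}$ is Lipschitz and bounded away from zero.

In a direction $v$, the first two derivatives of $\log p(x_T)$ are $\mathbb E_{\nu_T}\gamma_T$ and $\mathbb E_{\nu_T}\gamma_T'+\operatorname{Var}_{\nu_T}\gamma_T$, where
$$\gamma_T=\sum_{j\in T}v_j^\top\nabla_{\theta_j}\ell_j,\qquad\gamma_T'=\sum_{j\in T}v_j^\top\nabla^2_{\theta_j}\ell_j\,v_j .$$
As functions of $z$, these have Lipschitz constants $CD\|v\|$ and $CD\|v\|^2$. Center them at $z_R$ and apply (D.1). Passing from $\nu_R$ to $\nu_{R\cup i}$ changes

* the mean of $\gamma_R$ by $O(\|v\|)$,
* the mean of $\gamma_R'$ by $O(\|v\|^2)$,
* the variance of $\gamma_R$ by $O(\sqrt D\|v\|^2)$.

The additional token contributes $O(|v_i|)$ to the first derivative and $O(|v_i|^2+|v_i|\|v\|)$ to the second. Averaging over the masked positions gives, on good pairs,
$$|\partial_vY|\le C\|v\|,\qquad|\partial_v^2Y|\le C\sqrt D\,\|v\|^2 .$$
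On all pairs we have the crude bounds $CD\|v\|$ and $CD^2\|v\|^2$.

The gradient of $Y$ at $\theta^*$, for the norm $\|\cdot\|$, thus has bounded second moment. Its sample average is within $O_P(n^{-1/2})$ of its mean.

For $v=\theta-\theta^*$ with $\|v\|\ge D^{-2}$, define
$$Z_\theta=\frac{Y(\theta)-Y(\theta^*)-\partial_vY(\theta^*)}{\|v\|^2}.$$
It is $O(\sqrt D)$ on good pairs and $O(D^2)$ always, and it is $O(D^6)$-Lipschitz in $\theta$. A net of mesh $D^{-7}$ has $\exp(O(D\log D))$ points. Apply Hoeffding's inequality on this net to $Z_\theta\mathbf 1_{\rm good}$, and bound the other part in expectation. This gives
$$\mathbb E\sup_\theta\Big|\frac1n\sum_{a=1}^nZ_\theta^{(a)}-\mathbb EZ_\theta\Big|\le C\sqrt{\frac{D^2\log D}n}+\frac CD\longrightarrow0 .$$

Let $r=\|\hat\theta_n-\theta^*\|$. Either $r<D^{-2}$, or (B.1) and optimality give
$$0\le-(c-o_P(1))\,r^2+O_P(n^{-1/2}+D^{-2})\,r+CD^{-4}.$$
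In both cases the claim follows. ∎

### D.3 Proof of Proposition 5(ii)

The shared parameter has fixed dimension, so (A.3) holds on $\mathcal Z\times U$. Call an observation *good* if $f_x$ is close to $f$ in a sufficiently high $C^r(\mathcal Z\times U)$ norm and the required empirical moments are bounded. By (A1), this fails with probability smaller than any power of $D^{-1}$. Since $n=o(D^3)$, all observations are good with probability tending to one.

For a good observation, (A.6) with $L=5$ gives, uniformly in $\theta$,
$$\mathcal S(x;m)=P_x(\theta)+D^{-1}\Lambda_x(\theta)+O(D^{-5}),\qquad P_x(\theta)=\max_zf_x(z,\theta).$$
By the implicit function theorem, $P_x$ and $\Lambda_x$ are bounded in $C^3$. Put $V_x=(P_x+D^{-1}\Lambda_x)\mathbf 1_{\rm good}$. Since $|\mathcal S|\le D^{-1}\sum_i\|\ell_i\|_\infty$, we have $\mathbb EV_x=M+O(D^{-5})$.

Apply (B.1) at $\theta^*\pm D^{-2}e_j$ for each coordinate vector $e_j$. The second derivatives of $\mathbb EV_x$ are bounded, so
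$$|\mathbb E\nabla V_x(\theta^*)|\le CD^{-2}.$$

The gradient of $P_x$ is $\nabla_\theta f_x$ at the maximizer of $f_x$. Expanding that maximizer to first order and using (A.3),
$$\nabla V_x(\theta^*)=\zeta_x+O_{L^2}(D^{-1}),\qquad\zeta_x=\frac1D\sum_i\big(\nabla_\theta\ell_i-G_{\theta z}G^{-1}\nabla_z\ell_i\big),$$
with $\zeta_x$ evaluated at the true values. The vector $\sqrt D\,\zeta_x$ has mean zero, covariance $\mathcal I$ and bounded fourth moment. Also $\mathcal I=\nabla^2\Delta(\theta^*)\succeq cI$ by (A3).

Let $\bar V$ and $\bar\zeta$ be the sample averages. The difference $\nabla V_x(\theta^*)-\zeta_x$ has mean $O(D^{-2})$ and variance $O(D^{-2})$. Hence
$$\nabla\bar V(\theta^*)=\bar\zeta+O_P\big(D^{-2}+D^{-1}n^{-1/2}\big)=\bar\zeta+o_P\big((nD)^{-1/2}\big).$$
Lyapunov's theorem gives $\sqrt{nD}\,\mathcal I^{-1/2}\bar\zeta\Rightarrow\mathcal N(0,I)$.

By the law of large numbers and the $C^3$ bounds, $\bar V(\theta)-\bar V(\theta^*)=-\Delta(\theta)+o_P(1)$ uniformly, and $\nabla^2\bar V(\theta^*)=-\mathcal I+o_P(1)$. So $\hat\theta_n$ is consistent. With probability tending to one, $\bar V$ is strongly concave on a fixed neighborhood of $\theta^*$, and its maximizer there is
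$$\theta^*+(\mathcal I+o_P(1))^{-1}\nabla\bar V(\theta^*).$$
The estimate $\hat\theta_n$ maximizes $\bar V$ up to $O(D^{-5})$. It is therefore within $O(D^{-5/2})=o((nD)^{-1/2})$ of this point, which proves the claim. ∎
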